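# Feasible and Nearly Feasible Methods for Constrained Monotone Equations and Their Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperplane projection methods for a monotone equation $F(x)=0$, $x\in C$, keep their iterates in $C$ but evaluate $F$ at trial points outside $C$. We study the cost of restricting these excursions. Let $C\subset\mathbb R^n$ be compact and convex, with diameter at most $D$. Let $F$ have a zero in $C$ and be monotone and $L$-Lipschitz on the $\eta$-neighborhood of $C$, and allow evaluations only in that neighborhood. For a target residual $\varepsilon\le LD/250$, put $\Gamma=LD^2/(\varepsilon\eta)$. We determine the worst-case number of evaluations of the best deterministic method in three regimes. If $0<\eta\le\varepsilon/L$ and $n\ge\Gamma$, it is $\Theta(\Gamma)$, and a matrix-free method attains it. If $n$ is large, $0<\eta\le D$, and $n^{10}\le\Gamma\le\exp(e^{n/300})$, it is $\Theta(n\log\Gamma)$, and a method that never leaves $C$ attains it. If $\eta=0$ and $n\ge3$, it is $(LD/\varepsilon)^{\Theta(n)}$.

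## 1. Introduction

Let $C\subset\mathbb R^n$ be a nonempty compact convex set of diameter at most $D$, and let $F$ be a continuous mapping into $\mathbb R^n$ that is defined at least on $C$. We seek $x\in C$ with

$$F(x)=0. \tag{1}$$

The solution set is denoted by $C^*$. A point $x\in C$ with $\|F(x)\|\le\varepsilon$ is called an *$\varepsilon$-solution*. One reason for imposing the constraint is that $F$ may have no meaning outside $C$, as when the unknowns are concentrations; see, for example, [1].

For monotone $F$, the standard large-scale methods descend from the hyperplane projection method of Solodov and Svaiter [2]. Wang et al. [3] treated convex constraints, Yu et al. [4] used spectral gradient directions, and Cheng [5] used PRP directions for unconstrained equations. Sun and Liu [6] gave a matrix-free PRP method for (1) and studied its linear rate under an error bound. Their method assumes monotonicity on all of $\mathbb R^n$ and evaluates $F$ at trial points $x_k+\alpha_kd_k$, which need not lie in $C$. This raises two questions. Are the infeasible evaluations necessary? Is monotonicity outside $C$ necessary?

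Projecting the trial points does not settle the matter. Take $F(x,s)=(s,1-x)$ and $C=[0,2]\times[0,1]$. The only zero is $(1,0)$, but every step from the origin along $-F(0,0)$ is projected back to the origin. The origin solves the variational inequality for $(F,C)$ without solving (1). For this reason the complexity theory of monotone variational inequalities and inclusions [7–10] does not answer either question. Neither does the recent work [11], which restricts access to the constraints of a variational inequality. To our knowledge, no earlier complexity bound for (1) accounts for where $F$ may be evaluated.

For $\eta\ge0$, put $C_\eta=\{x:\operatorname{dist}(x,C)\le\eta\}$. Let $\mathcal F_\eta$ be the class of $L$-Lipschitz mappings $F:C_\eta\to\mathbb R^n$ that have a zero in $C$ and satisfy

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad x,y\in C_\eta. \tag{2}$$

A *method* knows $C,L,\eta,\varepsilon$, evaluates $F$ at adaptively chosen points, and returns a point of $C$. Only evaluations are counted. The method has *reach* $\eta$ if it evaluates $F$ only in $C_\eta$, and it is *feasible* if it has reach $0$.

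Let $\mathcal N(n,\eta,\varepsilon)$ be the least $N$ such that, for every $C$ as above, some deterministic method of reach $\eta$ finds an $\varepsilon$-solution for every $F\in\mathcal F_\eta$ within $N$ evaluations. Put $\Gamma=LD^2/(\varepsilon\eta)$. Our main result, Theorem 19, states that for $\varepsilon\le LD/250$,

$$
\mathcal N(n,\eta,\varepsilon)=
\begin{cases}
\Theta(\Gamma), & 0<\eta\le\varepsilon/L,\ \ n\ge\Gamma,\\[2pt]
\Theta(n\log\Gamma), & 0<\eta\le D,\ \ n\ge n_0,\ \ n^{10}\le\Gamma\le\exp(e^{n/300}),\\[2pt]
(LD/\varepsilon)^{\Theta(n)}, & \eta=0,\ \ n\ge3.
\end{cases} \tag{3}
$$

Here $n_0$ and all implied constants are absolute.

The lower bound in the first line holds even for mappings that are monotone on all of $\mathbb R^n$. In sufficiently high dimension it also holds for randomized methods. Hence no choice of search direction gives a feasible method a dimension-free guarantee for all $C$.

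The upper bound in the second line is attained by a feasible method. Comparing it with the third line shows that monotonicity on a thin region that is *never evaluated* reduces the cost from exponential in $n$ to nearly linear in $n$.

Section 2 presents the matrix-free method and its convergence analysis. Section 3 presents the feasible method. Section 4 constructs the hard problems and proves (3), and Section 5 concludes.

## 2. A Matrix-Free Algorithm and Convergence Analysis

In this section $\eta>0$, $C^*\neq\emptyset$, and $F$ is continuous and monotone on $C_\eta$. The projection $P_K$ onto a closed convex set $K$ satisfies

$$\langle z-P_K(z),\,w-P_K(z)\rangle\le0,\qquad w\in K. \tag{4}$$

**Algorithm 1.**

*Step 0.* Choose $x_0\in C$ and $\alpha_{-1}>0$. Set $k=0$.

*Step 1.* Stop if $F(x_k)=0$.

*Step 2.* Let $\alpha_k$ be the first of $\alpha_{k-1},\alpha_{k-1}/2,\alpha_{k-1}/4,\dots$ for which $y_k=P_{C_\eta}[x_k-\alpha_kF(x_k)]$ satisfies

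$$\alpha_k\|F(y_k)-F(x_k)\|\le\tfrac12\|y_k-x_k\|. \tag{5}$$

*Step 3.* Set $x_{k+1}=P_C[x_k-\alpha_kF(y_k)]$, increase $k$ by one, and return to Step 1.

**Remark 2.** This is the extragradient scheme of Korpelevich [7] with Khobotov's step test [12], except that its two projections are onto different sets. The point $P_{C_\eta}(z)$ is obtained by moving from $P_C(z)$ towards $z$ through the distance $\min\{\eta,\|z-P_C(z)\|\}$. The method therefore has reach $\eta$ and stores only a few vectors.

Step 2 terminates. Indeed, for $\alpha_k\le\eta/\|F(x_k)\|$ we have $y_k=x_k-\alpha_kF(x_k)$, and (5) becomes

$$\|F(y_k)-F(x_k)\|\le\tfrac12\|F(x_k)\|. \tag{6}$$

By continuity, this holds for small $\alpha_k$.

**Lemma 3.** *For every $x^*\in C^*$,*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\min\Big\{\tfrac3{16}\alpha_k^2\|F(x_k)\|^2,\ \eta\alpha_k\|F(x_k)\|\Big\}. \tag{7}$$

*Proof.* Write $x,y,x^+,\alpha$ for $x_k,y_k,x_{k+1},\alpha_k$, and put $\nu=x-\alpha F(x)-y$. Inequality (4) for $C$, together with $\langle F(y),y-x^*\rangle\ge0$, gives

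$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2+2\alpha\langle F(y),y-x^+\rangle. \tag{8}$$

The ball of radius $\eta$ about $x^+$ lies in $C_\eta$. Hence (4) for $C_\eta$ gives $\langle\nu,y-x^+\rangle\ge\eta\|\nu\|$. Substituting $\alpha F(y)=\alpha(F(y)-F(x))+(x-y)-\nu$ into (8) and using (5), we obtain

$$
\begin{aligned}
\|x^+-x^*\|^2-\|x-x^*\|^2
&\le-\|x-y\|^2-\|y-x^+\|^2+\|x-y\|\,\|y-x^+\|-2\eta\|\nu\|\\
&\le-\tfrac34\|x-y\|^2-2\eta\|\nu\|.
\end{aligned}
$$

At least one of $\|x-y\|$ and $\|\nu\|$ is at least $\alpha\|F(x)\|/2$, and (7) follows. ∎

**Theorem 4.** *Algorithm 1 either stops at a solution or converges to one. Suppose in addition that $F\in\mathcal F_\eta$ and $\alpha_{-1}=1/(2L)$. Then each iteration uses two evaluations, and the following hold.*

*(a) Some $x_k$ with $k\le\max\{22(LD/\varepsilon)^2,\,2\Gamma\}$ is an $\varepsilon$-solution.*

*(b) If $c>0$ and $c\operatorname{dist}(x,C^*)\le\|F(x)\|$ for all $x\in C$ near the limit, then for all large $k$,*

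$$\operatorname{dist}^2(x_{k+1},C^*)\le\Big(1-\frac{3c^2}{64L^2}\Big)\operatorname{dist}^2(x_k,C^*).$$

*Proof.* Suppose that the algorithm does not stop and that $\inf_k\|F(x_k)\|>0$. Since $F$ is bounded and uniformly continuous on $C_\eta$, all steps below a fixed positive number pass the test (6). Thus $\inf_k\alpha_k>0$, which contradicts (7). Hence some cluster point of $\{x_k\}$ lies in $C^*$. Applying (7) to that point shows that the whole sequence converges to it.

In the Lipschitz case $\alpha_k=1/(2L)$ for all $k$, and the minimum in (7) equals

$$\min\Big\{\frac{3\|F(x_k)\|^2}{64L^2},\ \frac{\eta\|F(x_k)\|}{2L}\Big\}.$$

These terms sum to at most $D^2$, which proves (a). For large $k$ the first entry is the smaller one. Taking $x^*$ nearest to $x_k$ then proves (b). ∎

Thus an arbitrarily small positive reach preserves global convergence and local linear convergence. The reach affects only the global bound (a).

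## 3. A Feasible Algorithm and Its Complexity

We now assume $F\in\mathcal F_\eta$, with $0<\eta\le D$ and $0<\varepsilon\le LD$, but evaluate $F$ only in $C$. The method below rests on one fact: monotonicity beyond $C$ forces $F$ to be almost affine on the approximate solutions of the variational inequality. This affine function can be learned from feasible points and then used to cut.

After translation and scaling, $L=D=1$ and $0\in C$. In particular, $\|F\|\le1$ on $C$. We may assume that $C$ is not a single point. Volumes and centroids are taken in the affine hull of $C$. Fix $x^*\in C^*$ and define

$$\delta=\min\Big\{\eta^2,\Big(\frac{\varepsilon}{400n^{3/2}}\Big)^4\Big\},\qquad Q=x^*+\frac{\delta^2}4(C-x^*),$$

$$S=\{x\in C:\langle F(x),x-z\rangle\le\delta\ \text{ for all }z\in C\}.$$

Then $x^*\in S$ and $x^*\in Q\subset C$. Whether $x\in S$ can be decided from $F(x)$ alone. We write $\hat x=(x,1)\in\mathbb R^{n+1}$.

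**Lemma 5.** *If $x\in C\setminus S$, one further evaluation in $C$ yields a vector $g$ with $\langle g,w-x\rangle<0$ for all $w\in Q$.*

*Proof.* Choose $z\in C$ with $\langle F(x),x-z\rangle>\delta$. Put $y=x+\frac\delta2(z-x)\in C$ and $g=F(y)$. Since $\|g-F(x)\|\le\delta/2$, we have $\langle g,x-y\rangle>\delta^2/4$. For $w\in Q$, monotonicity gives

$$\langle g,w-y\rangle=\langle g,x^*-y\rangle+\langle g,w-x^*\rangle\le\delta^2/4.$$

Subtracting the two inequalities proves the claim. ∎

**Lemma 6.** *For points $a_i\in S$ and real numbers $\lambda_i$, finite in number,*

$$\Big\|\sum\lambda_iF(a_i)\Big\|\le\sqrt2\,\Big\|\sum\lambda_i\hat a_i\Big\|+4\sqrt\delta\sum|\lambda_i|. \tag{9}$$

*Proof.* First take convex weights $\mu_i$, and put $\bar a=\sum\mu_ia_i$ and $\bar F=\sum\mu_iF(a_i)$. For every $w\in C_\eta$,

$$\langle F(w)-\bar F,w-\bar a\rangle=\sum\mu_i\langle F(w)-F(a_i),w-a_i\rangle-\sum\mu_i\langle F(a_i),a_i-\bar a\rangle\ge-\delta.$$

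If $F(\bar a)\ne\bar F$, let $v$ be the unit vector along $F(\bar a)-\bar F$. Take $w=\bar a-\sqrt\delta\,v$, which lies in $C_\eta$ because $\sqrt\delta\le\eta$. Then $\langle F(w)-\bar F,v\rangle\le\sqrt\delta$, and Lipschitz continuity yields

$$\|F(\bar a)-\bar F\|\le2\sqrt\delta. \tag{10}$$

For general $\lambda_i$, add the point $x^*$ with coefficient $-\sum\lambda_i$. This does not change the left side of (9). The positive and the negative coefficients now have the same total mass $\Lambda\le\sum|\lambda_i|$, and we may assume $\Lambda>0$. Apply (10) to each of the two groups, normalized by $\Lambda$. Since $F$ is $1$-Lipschitz,

$$\Big\|\sum\lambda_iF(a_i)\Big\|\le\Big\|\sum\lambda_i(a_i-x^*)\Big\|+4\Lambda\sqrt\delta.$$

As $\|x^*\|\le1$, the first term on the right is at most $\sqrt2\,\|\sum\lambda_i\hat a_i\|$. ∎

The algorithm keeps a convex set $P$ and a list $a_1,\dots,a_m$ of points of $S$. The list determines

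$$V=\delta I+\sum_{i=1}^m\hat a_i\hat a_i^\top,\qquad \kappa(z)=(\hat z^\top V^{-1}\hat z)^{1/2},\qquad G(z)=\sum_{i=1}^m(\hat a_i^\top V^{-1}\hat z)\,F(a_i).$$

The mapping $G$ is an affine model of $F$, and $\kappa(z)$ measures how poorly the list determines the model at $z$.

**Algorithm 7.**

*Step 0.* Set $P=C$ and start with an empty list.

*Step 1.* Let $b$ be the centroid of $P$, and put $P'=b+\frac1{2n}(P-b)$. If some $x\in P'$ has $\kappa(x)>1$, choose such an $x$. Otherwise set $x=b$.

*Step 2.* Evaluate $F(x)$. If $\|F(x)\|\le\varepsilon$, return $x$.

*Step 3.* If $x\notin S$, obtain $g$ from Lemma 5 and go to Step 5.

*Step 4.* If $\kappa(x)>1$, append $x$ to the list and return to Step 1. Otherwise let $g$ be the gradient of the affine function $z\mapsto\langle G(x),G(z)\rangle$.

*Step 5.* Replace $P$ by $\{z\in P:\langle g,z-x\rangle\le0\}$ and return to Step 1.

**Remark 8.** Several ingredients are known. The identity behind (10) is the transportation formula of Burachik et al. [13], and estimates like (10) occur in Monteiro and Svaiter [14]. Extragradient steps are used to obtain strict cuts in [15]. The determinant argument below is standard in sequential ridge regression [16]. We also use Grünbaum's theorem [17]: a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

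**Lemma 9.** *The list never has more than $M=2(n+1)\log_2(3/\delta)$ points. In Step 5 we always have $\langle g,w-x\rangle<0$ for all $w\in Q$. In particular, $Q\subset P$ throughout.*

*Proof.* Appending $x$ multiplies $\det V$ by $1+\kappa(x)^2>2$. Put $j=m/(n+1)$. Since $\|\hat a_i\|^2\le2$, comparing the determinant of $V$ with its trace gives

$$2^j\le1+2j/\delta\le3\cdot2^{j/2}/\delta.$$

Hence $m\le M$. Also $\log_2(3/\delta)\le2\delta^{-1/2}$, so $M\le8n\delta^{-1/2}$ and

$$\Delta:=40n\sqrt{M\delta}\le114\,n^{3/2}\delta^{1/4}\le\varepsilon/3. \tag{11}$$

We prove the second assertion by induction. Lemma 5 covers the vectors $g$ from Step 3. Suppose that $g$ comes from Step 4, so that $x=b\in S$ and $\kappa\le1$ on $P'$. Every $z\in P$ equals $2nz'-(2n-1)b$ for some $z'\in P'$. Thus $\kappa\le4n$ on $P$.

Let $z\in P\cap S$ and put $\lambda_i=\hat a_i^\top V^{-1}\hat z$. Then

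$$\sum\lambda_i^2\le\kappa(z)^2,\qquad \Big\|\hat z-\sum\lambda_i\hat a_i\Big\|=\|\delta V^{-1}\hat z\|\le\sqrt\delta\,\kappa(z).$$

Lemma 6 therefore gives

$$\|F(z)-G(z)\|\le\sqrt{2\delta}\,\kappa(z)+4\sqrt\delta\,\big(1+\sqrt m\,\kappa(z)\big)\le\Delta.$$

This applies to $z=x$ and, by the induction hypothesis, to $z=x^*$. By (11), $\|G(x)\|>\varepsilon-\Delta\ge2\Delta$ and $\|G(x^*)\|\le\Delta$.

Since $V\succeq\delta I$ and $\|F(a_i)\|\le1$, the mapping $G$ is $\sqrt{m/\delta}$-Lipschitz. Points $w\in Q$ lie within $\delta$ of $x^*$, so $\|G(w)\|\le\Delta+\sqrt{M\delta}\le2\Delta$. Consequently,

$$\langle g,w-x\rangle=\langle G(x),G(w)\rangle-\|G(x)\|^2<0.\qquad∎$$

**Theorem 10.** *Let $0<\eta\le D$ and $0<\varepsilon\le LD$. For every $F\in\mathcal F_\eta$, Algorithm 7 returns an $\varepsilon$-solution after $O(n\log(2n\Gamma))$ evaluations, all of them in $C$.*

*Proof.* Consider an execution of Step 5. By Lemma 9, $\langle g,\cdot\rangle$ is not constant on $P$. Write $x=(1-\theta)b+\theta z$ with $z\in P$ and $\theta=1/(2n)$. The map $w\mapsto(1-\theta)w+\theta z$ sends

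$$\{w\in P:\langle g,w-b\rangle\ge0\}\quad\text{into}\quad\{w\in P:\langle g,w-x\rangle\ge0\}.$$

By Grünbaum's theorem, the cut removes at least the fraction $(1-\theta)^n/e\ge1/(2e)$ of the volume of $P$.

On the other hand, $P\supset Q$ and $\operatorname{vol}Q\ge(\delta^2/4)^n\operatorname{vol}C$. Hence there are at most $2en\ln(4/\delta^2)$ cuts. Every iteration except the last makes a cut or appends a point, and each uses at most two evaluations. Lemma 9 now bounds the total by $O(n\log(1/\delta))$, which is $O(n\log(2n\Gamma))$ in the original units. ∎

## 4. Hard Problems and Lower Bounds

Until Remark 18 we work with

$$C=\{(x,s)\in\mathbb R^{n-1}\times\mathbb R:\|x\|\le1,\ 0\le s\le1\},\qquad L=6,\qquad D=\sqrt5.$$

A method that stops early is padded with dummy evaluations. We may assume that it respects its reach whatever answers it receives. We write $t_+=\max\{t,0\}$ and use three standard facts.

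* A Lipschitz mapping on a convex set with nonempty interior is monotone if its Jacobian has positive semidefinite symmetric part almost everywhere.
* For finite convex $f$, the mapping $I-\operatorname{prox}_f$ is monotone and $1$-Lipschitz. Moreover, $w'=\operatorname{prox}_f(w)$ if and only if $w-w'\in\partial f(w')$.
* If $v$ is uniform on the unit sphere of $\mathbb R^d$, $\|x\|\le1$, and $t>0$, then $\Pr(\langle v,x\rangle>t)\le e^{-dt^2/2}$ [18].

### 4.1. High dimension

The first problem joins a shift chain, of the type used in [10, 19], to a planar monotone mapping. The planar mapping keeps the residual large, and it hides the direction of the solution at all points with $s\ge-\eta$ that the method can find in time.

**Problem 11.** Let $N\ge1$, $0<\varepsilon\le1/8$, $0\le\eta\le1$, and $256\,\varepsilon\eta N\le1$. Put

$$a=8\varepsilon,\qquad\omega=\frac1{32N},\qquad\tau=\frac{\omega}{\sqrt N},\qquad q_0=a\eta+\omega\le2\omega.$$

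For $(t,s)\in\mathbb R^2$ define

$$q=a(s+\eta)+\omega,\qquad\beta=\min\{q_+,\omega\},\qquad\chi=\operatorname{sign}(t)\,(|t|-\beta)_+,$$

$$p_1(t,s)=\min\{\chi,q\},\qquad p_2(t,s)=2\varepsilon+s-a(\chi-q)_+.$$

Let $t^*=\frac14+\omega+q_0$, and let $\xi_1,\dots,\xi_{2N}$ be determined by

$$\xi_{i+1}=\xi_i-\tau-\frac{q_0}{\sqrt N}\,\mathbf 1_{\{i\ge N\}},\qquad\sum_{i>N}\xi_i=\sqrt N\,t^*. \tag{12}$$

Given orthonormal vectors $v_1,\dots,v_{2N}\in\mathbb R^{n-1}$, set

$$u=\frac1{\sqrt N}\sum_{i>N}v_i,\qquad T(x)=\xi_1v_1+\sum_{i<2N}(\langle v_i,x\rangle-\tau)_+\,v_{i+1},$$

$$F(x,s)=\Big(x-T(x)+p_1(\langle u,x\rangle,s)\,u,\ \ p_2(\langle u,x\rangle,s)\Big).$$

**Lemma 12.** *This mapping is monotone and $6$-Lipschitz on $\mathbb R^n$, and it has a zero in $C$. If $1\le j\le N+1$, $s\ge-\eta$, and $|\langle v_i,x\rangle|\le\tau$ for all $i\ge j$, then*

$$F(x,s)=\Big(x-\xi_1v_1-\sum_{i<j}(\langle v_i,x\rangle-\tau)_+\,v_{i+1},\ \ 2\varepsilon+s\Big). \tag{13}$$

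*Proof.* The mapping $(p_1,p_2)$ is continuous and piecewise affine, and $|\chi_s|\le a\le1$ almost everywhere, where $\chi_s=\partial\chi/\partial s$. If $|t|<\beta$, then $\chi=0<q$. Up to a null set there are therefore three cases:

* $|t|<\beta$;
* $|t|>\beta$ and $\chi<q$;
* $|t|>\beta$ and $\chi>q$.

The corresponding Jacobians are

$$\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&\chi_s\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&a\\-a&1+a^2-a\chi_s\end{pmatrix}.$$

Each has positive semidefinite symmetric part and norm at most $4$. Since $T$ is nonexpansive, $I-T$ is monotone and $2$-Lipschitz. Hence $F$ is monotone and $6$-Lipschitz.

By (12), the $\xi_i$ decrease and $\xi_1-\xi_{2N}\le4\sqrt N\omega=1/(8\sqrt N)$. The last $N$ of them have mean $t^*/\sqrt N$, where $1/4\le t^*\le11/32$. Thus

$$\tau\le\frac1{8\sqrt N}\le\xi_i\le\frac{15}{32\sqrt N}.$$

It follows that $x^*=\sum\xi_iv_i$ satisfies $\|x^*\|<1$, $\langle u,x^*\rangle=t^*$, and $x^*-T(x^*)=-q_0u$. At $(t^*,0)$ we have $q=q_0$, $\beta=\omega$, and $\chi=\frac14+q_0$. Hence $p_1=q_0$ and $p_2=2\varepsilon-a/4=0$, so $F(x^*,0)=0$.

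Under the hypotheses of (13), $q\ge\omega$ and $|\langle u,x\rangle|\le\sqrt N\tau=\omega$. Then $\chi=p_1=0$ and $p_2=2\varepsilon+s$, which gives (13). ∎

**Theorem 13.** *Let $N,\varepsilon,\eta$ be as in Problem 11, and consider a method of reach $\eta$ that makes $N$ evaluations.*

*(a) If the method is deterministic and $n\ge3N+2$, it fails to return an $\varepsilon$-solution on some instance of Problem 11.*

*(b) If it is randomized and $n\ge K_0N^3\ln(2N)$, where $K_0$ is an absolute constant, it fails with probability at least $3/4$ on some instance.*

*Proof.* Simulate the method, answering its $j$th query $(x_j,s_j)$ by the right side of (13). Call its output $(x_{N+1},s_{N+1})$. In this simulation $x_j$ depends only on $v_1,\dots,v_{j-1}$ and on the random choices of the method. Suppose that

$$|\langle v_i,x_j\rangle|\le\tau\qquad\text{for all }1\le j\le N+1\text{ and }j\le i\le2N. \tag{14}$$

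By Lemma 12, the simulation then coincides with the true run. The last component of $F$ at the output is $2\varepsilon+s_{N+1}>\varepsilon$, so the method fails.

For (a), choose the $v_i$ successively, with $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ and to $x_1,\dots,x_{\min\{i,N+1\}}$. This imposes at most $3N$ linear conditions in dimension $n-1\ge3N+1$, and it ensures (14).

For (b), take a uniformly random orthonormal frame, as in [20]. Condition on $v_1,\dots,v_{j-1}$ and on the random choices of the method. Each $v_i$ with $i\ge j$ is then uniform on the unit sphere of a subspace of dimension at least $n-1-N$. Since $\|x_j\|\le2$, condition (14) fails with probability at most

$$4N(N+1)\exp\big(-(n-1-N)\tau^2/8\big).$$

This is at most $1/4$ when $K_0$ is large enough. Averaging over frames gives one fixed instance. ∎

The case $\eta=0$ is included. Thus, for $n\ge5$ and $\varepsilon\le1/8$, a deterministic feasible method needs more than $(n-2)/3$ evaluations, even for globally monotone $F$. By Theorem 4, a method that may leave $C$ needs only $O(\varepsilon^{-2})$.

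### 4.2. Moderate dimension

The next lemma adapts the nested-box adversary of Nemirovski and Yudin [21] so that it survives local smoothing, following the idea of Guzmán and Nemirovski [22].

**Lemma 14.** *Let $k,\ell\ge1$ and $\gamma=75^{-\ell}/(400k^3)$. Suppose that points $w_1,\dots,w_{k\ell}\in\mathbb R^k$ are presented one at a time. One can choose finite convex functions $f_1\le\dots\le f_{k\ell}=f$, with $f_j$ depending only on $w_1,\dots,w_j$, and a point $w^*$, such that*

$$\|w^*\|\le\tfrac12,\qquad f(w^*)\le0,\qquad f(w_j')=f_j(w_j')\ge\gamma\quad\text{for all }j,$$

*where $w_j'=\operatorname{prox}_{f_j}(w_j)$.*

*Proof.* Put

$$r_l=\frac{5^{-l}}{4k},\qquad\sigma_l=\frac{r_l}{4k},\qquad\rho=\frac{\sigma_\ell}2,\qquad h_l=3^{-l}\rho,\qquad c^0=0\in\mathbb R^k.$$

Write $j=lk+i$ with $0\le l<\ell$ and $1\le i\le k$, and call this step $i$ of round $l$. Among the coordinates not yet used in round $l$, choose $\iota$ to maximize $|w_{j,\iota}-c^l_\iota|$, and call the maximum $R_j$. Choose $c^{l+1}_\iota=c^l_\iota\pm r_l$ so that $|w_{j,\iota}-c^{l+1}_\iota|=R_j+r_l$. Define

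$$\varphi_j(w)=h_l\big(|w_\iota-c^{l+1}_\iota|-r_l/4-i\sigma_l\big),\qquad f_j=\max_{j'\le j}\varphi_{j'},\qquad w^*=c^\ell.$$

All later centers lie within $r_l/4$ of $c^{l+1}$ in the maximum norm, so $f(w^*)\le0$. Also $\|w^*\|\le\frac54\sqrt k\,r_0\le\frac12$.

Fix $j$ and put $w=w_j'$. Since $f_j$ is $\rho$-Lipschitz, $\|w-w_j\|\le\rho\le\sigma_l/2$. Therefore

$$\varphi_j(w)/h_l\ge R_j+\tfrac34r_l-\rho-i\sigma_l\ge\tfrac38r_l.$$

For a later step $j'$ of the same round, the choice of $\iota$ gives

$$\varphi_{j'}(w)/h_l\le R_j+\tfrac34r_l+\rho-(i+1)\sigma_l\le\varphi_j(w)/h_l.$$

Let $h_lB$ be the largest value at $w$ of the pieces of round $l$. We have shown that $h_lB\le f_j(w)$ and $B\ge3r_l/8$.

Every coordinate is used in round $l$, so $\|w-c^{l+1}\|_\infty\le B+r_l/2$. Hence a piece from a later round has value at most

$$\tfrac13h_l\big(B+\tfrac34r_l\big)\le h_lB.$$

This proves $f(w)=f_j(w)\ge3h_lr_l/8\ge\gamma$. ∎

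**Theorem 15.** *Let $n=k+d+1$ with $k,d\ge1$, and let $\ell,\gamma$ be as in Lemma 14. A deterministic method of reach $\eta$ that makes $N<k\ell$ evaluations fails on some $F\in\mathcal F_\eta$ in each of the following cases:*

*(a) $0<\eta\le\gamma/2$, $\varepsilon<1/16$, and $N+1<e^{d/128}$;*

*(b) $\varepsilon\le\gamma/2$.*

*Proof.* Write points as $(w,x,s)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$. Feed the $w$-parts of the queries and of the output to Lemma 14, padding the sequence if necessary.

(a) Answer the $j$th query by $(w_j-w_j',\,0,\,1/16)$. All queries and the output have $\|x_j\|\le2$. By the spherical cap bound and $N+1<e^{d/128}$, there is a unit vector $u\in\mathbb R^d$ with $\langle u,x_j\rangle\le1/4$ for all $j\le N+1$. With $t=\langle u,x\rangle$, define

$$\Psi(w,x)=\max\Big\{f(w),\ \frac\eta2(1-t)\Big\},\qquad\psi(t)=\big(t-\tfrac14\big)_+^2,$$

$$F(w,x,s)=\big((w,x)-\operatorname{prox}_\Psi(w,x),\ 0\big)+\big(0,\ (s+\eta)\psi'(t)\,u,\ \tfrac1{16}-\psi(t)\big).$$

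The first term is monotone and $1$-Lipschitz. In the variables $(t,s)$, the second has Jacobian

$$\begin{pmatrix}(s+\eta)\psi''&\psi'\\-\psi'&0\end{pmatrix}.$$

On $C_\eta$ we have $0\le s+\eta\le1.01$ and $t\le1.01$. This matrix therefore has positive semidefinite symmetric part and norm less than $4$. So $F$ is monotone and $6$-Lipschitz on $C_\eta$.

At $(w^*,\frac{1+\eta}2u)$ the second entry in $\Psi$ is nonnegative, hence active, so $(0,-\frac\eta2u)$ is a subgradient of $\Psi$ there. This point is therefore $\operatorname{prox}_\Psi(w^*,u/2)$. Since $\psi(\frac12)=\frac1{16}$ and $\psi'(\frac12)=\frac12$, we get $F(w^*,u/2,0)=0$. Thus $F\in\mathcal F_\eta$.

It remains to check the answers. We have $\frac\eta2(1-\langle u,x_j\rangle)\le\frac32\eta\le\gamma$. By Lemma 14, $\Psi(w,x)\ge f_j(w)$ everywhere, with equality at $(w_j',x_j)$. Consequently $(w_j-w_j',0)\in\partial\Psi(w_j',x_j)$, that is, $\operatorname{prox}_\Psi(w_j,x_j)=(w_j',x_j)$. Also $\psi$ and $\psi'$ vanish at $\langle u,x_j\rangle$. All answers are therefore values of $F$, and the residual at the output is at least $1/16>\varepsilon$.

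(b) Answer by $(w_j-w_j',0,0)$ and take

$$F(w,x,s)=(w-\operatorname{prox}_{f_+}(w),0,0).$$

This mapping is monotone and $1$-Lipschitz on $\mathbb R^n$, and it vanishes at $(w^*,0,0)$. As in (a), $g_j=w_j-w_j'$ belongs to $\partial f_+(w_j')$, so the answers are values of $F$. At the output, $j=N+1$, we have

$$\gamma\le\langle g_j,w_j'-w^*\rangle\le\langle g_j,w_j-w^*\rangle\le\tfrac32\|g_j\|.$$

Thus the residual exceeds $\gamma/2\ge\varepsilon$. ∎

### 4.3. Monotonicity on the feasible set alone

**Problem 16.** Let $n\ge3$ and $0<\varepsilon\le1/4$. For a unit vector $u\in\mathbb R^{n-1}$, put $t=\langle u,x\rangle-1+2\varepsilon$ and

$$F(x,s)=\big(\min\{t_+,s\}\,u,\ \ 2\varepsilon-(t-s)_+\big),\qquad(x,s)\in C.$$

**Theorem 17.** *These mappings belong to $\mathcal F_0$. Every feasible method with $N$ evaluations, randomized or not, succeeds on some instance with probability at most $\frac12(N+1)(4\varepsilon)^{(n-2)/2}$.*

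*Proof.* We have $F(u,0)=0$. In the regions $t<0$, $0<t<s$, and $t>s$, the Jacobians in $(t,s)$ are

$$\begin{pmatrix}0&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

Hence $F$ is monotone and $2$-Lipschitz on $C$.

Whenever $\langle u,x\rangle\le1-2\varepsilon$, we have $F(x,s)=(0,2\varepsilon)$. Run the method with this constant answer, and take $u$ uniformly at random. The true run can succeed only if one of the resulting $N+1$ points has $\langle u,x\rangle>1-2\varepsilon$.

For each point, this confines $u$ to a spherical cap of angular radius $\phi$, where $\cos\phi=1-2\varepsilon$. The measure of the cap is proportional to

$$\int_0^{\sin\phi}r^{n-3}(1-r^2)^{-1/2}\,dr.$$

Rescaling $r$ and comparing with a hemisphere bounds this measure by $\frac12\sin^{n-2}\phi\le\frac12(4\varepsilon)^{(n-2)/2}$. A union bound and averaging over $u$ finish the proof. ∎

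**Remark 18.** The difficulty persists for explicitly given mappings. For $a\in\mathbb Z^d$, let

$$F(x,s)=\big(2sx+\langle a,x\rangle a,\ \ d-\|x\|^2\big)\qquad\text{on }[-1,1]^d\times[0,1].$$

The symmetric part of the Jacobian is $\operatorname{diag}(2sI+aa^\top,0)$, so $F$ is monotone on this box. At a zero, the last component forces $x\in\{\pm1\}^d$. Pairing the first component with $x$ then forces $s=0$ and $\langle a,x\rangle=0$. Conversely, every such point is a zero. Since PARTITION is NP-complete [23], deciding solvability of (1) is NP-hard for quadratic mappings that are monotone on a box.

We now return to general $L$ and $D$ and combine the bounds.

**Theorem 19.** *Let $0<\varepsilon\le LD/250$. There is an absolute constant $n_0$ such that the following hold.*

*(i) If $0<\eta\le\varepsilon/L$ and $n\ge\Gamma$, then*

$$\Gamma/7680\le\mathcal N(n,\eta,\varepsilon)\le45\,\Gamma.$$

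*Algorithm 1 attains the upper bound. The lower bound holds even for mappings that are monotone and $L$-Lipschitz on $\mathbb R^n$.*

*(ii) If $0<\eta\le D$, $n\ge n_0$, and $n^{10}\le\Gamma\le\exp(e^{n/300})$, then*

$$\mathcal N(n,\eta,\varepsilon)=\Theta(n\log\Gamma).$$

*The feasible Algorithm 7 attains the upper bound.*

*(iii) If $n\ge3$, then*

$$\Big(\frac{LD}{54\varepsilon}\Big)^{(n-2)/2}\le\mathcal N(n,0,\varepsilon)\le\Big(1+\frac{2LD}\varepsilon\Big)^n.$$

*Proof.* The substitution $z\mapsto\frac{LD}{6\sqrt5}F(\sqrt5z/D)$ transfers the hard problems of this section to general $L$ and $D$. The parameters in the normalized problem are

$$\varepsilon'=\frac{6\sqrt5\,\varepsilon}{LD}<\frac1{16},\qquad\eta'=\frac{\sqrt5\,\eta}D,\qquad\text{so that}\quad\varepsilon'\eta'=\frac{30}\Gamma\ \text{ for }\eta>0.$$

(i) Here $\Gamma\ge(LD/\varepsilon)^2\ge250^2$. Theorem 4(a) gives at most $44\Gamma+1$ evaluations. Theorem 13(a), with $N=\lfloor\Gamma/7680\rfloor$, gives the lower bound.

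(ii) The upper bound follows from Theorem 10. For the lower bound, take $k=\lfloor(n-1)/2\rfloor$ and $d=n-1-k$. Let $\ell$ be the largest integer with

$$800\,k^3\,75^\ell\le(\Gamma/30)^{1/2}.$$

Then $\min\{\varepsilon',\eta'\}\le\gamma/2$. Since $k^3\le\Gamma^{3/10}$, we have $\ell=\Theta(\log\Gamma)$ for large $n$. Moreover, for large $n$,

$$k\ell\le n\ln\Gamma\le ne^{n/300}<e^{d/128}.$$

One of the two cases of Theorem 15 therefore applies with $N=k\ell-1$.

(iii) Theorem 17 and $4\varepsilon'\le54\varepsilon/(LD)$ give the lower bound. For the upper bound, evaluate $F$ on a maximal $(\varepsilon/L)$-separated subset of $C$. By a volume comparison it has at most $(1+2LD/\varepsilon)^n$ points, and one of them lies within $\varepsilon/L$ of a zero. ∎

## 5. Conclusions

The two questions of Section 1 have different answers. Infeasible evaluations are necessary for a dimension-free guarantee, and in high dimension the optimal cost is inversely proportional to the reach when $\eta\le\varepsilon/L$. They can be avoided altogether at a cost nearly linear in $n$, provided that $F$ has a monotone Lipschitz extension slightly beyond $C$. Without such an extension, the worst-case cost is exponential in $n$.

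These results concern worst-case evaluation counts, and no numerical experiments are reported. Algorithm 7 stores a matrix and uses exact centroids, and we make no claim about its arithmetic cost. The lower bound in Theorem 19(ii) is proved only for deterministic methods. For $\eta\le\varepsilon/L$ and $n\le\Gamma\le n^{10}$, our upper and lower bounds differ by a factor of order $\log n$. Closing this gap, and determining how much memory an efficient feasible method needs, remain open.
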